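# Lossless Smallest-Ball Encoders and Topological Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the smallest-ball rule behind Hyper-Dimensional Function Encoding (HDFE) can be made lossless. The rule maps the samples of an object to unit vectors and outputs the center of their smallest enclosing ball. We allow every continuous feature map into a Hilbert space of any dimension. We prove that the finite subsets of a compact metric space can receive distinct encodings **if and only if the space has topological dimension at most one**. In that case a single feature map lets similarity search recover every compact subset exactly. On a square or a cube, every injective feature map has a blind spot: an open region where points can be added to some point cloud without changing its encoding.

We apply the result to Lipschitz functions on $[0,1]^m$. Their finite sample sets can be encoded without loss exactly when $m=1$, where correlated Cauchy frequencies give closed-form weights and exact decoding. The limit encodings of whole functions can be made distinct for every $m$, but never with features that are continuously differentiable in the function value.

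## 1 Introduction

A sample invariant encoder turns samples of an object into a vector that, in the limit, forgets how the samples were drawn. HDFE (Yuan et al., 2024) achieves this by mapping the samples to unit vectors and refining their average toward the center of their smallest enclosing ball. A ball, however, ignores every point in its interior. We ask whether a better choice of features can prevent this loss.

Three guarantees are natural. (1) *Lossless on sets*: different point clouds have different encodings. (2) *Lossless on sample sets*: different finite samples of Lipschitz functions have different encodings. (3) *Lossless in the limit*: different Lipschitz functions have different encodings once they are sampled densely.

Earlier results fall into three groups, and each concerns particular kernels. (1) *Plain averages* determine the sampling measure when the kernel is characteristic (Sriperumbudur et al., 2010), and so are not sample invariant. (2) *Gaussian and similar analytic kernels* make the smallest ball of a whole interval rest on finitely many points (Chakrabarty & Samorodnitsky, 2018). (3) *The kernel $e^{-d}$* gives every sample a positive weight when $d$ is the metric of a line or an ultrametric (Leinster, 2013; Meckes, 2013).

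To our knowledge, the spaces that admit a lossless feature map have not been characterized. We settle all three guarantees:

- For sets, losslessness is possible exactly in topological dimension at most one. Necessity comes from showing that a lossless encoder of a square would produce a space-filling semimartingale. Sufficiency covers every one-dimensional compact space, including the Menger sponge.
- For sample sets of functions on $[0,1]^m$, losslessness is possible exactly when $m=1$. It then suffices to change the frequency distribution of HDFE.
- In the limit, losslessness is possible for every $m$, but it fails for all features that are continuously differentiable in the output. These include the published features of HDFE at every embedding dimension.

## 2 Problem Definition and Methodology

Let $Z$ be a nonempty compact metric space. A *feature map* is a continuous map $E$ from $Z$ to the unit sphere of a real Hilbert space. Complex features are included by taking the real part of the inner product.

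For nonempty compact $A\subset Z$, let $\mathbf F_A$ be the point of least norm in the closed convex hull of $E(A)$. Choose a probability measure $\mu_A$ on $A$ with $\mathbf F_A=\int E\,d\mu_A$, and put
$$\Delta_A(p)=\|\mathbf F_A\|^2-\langle \mathbf F_A,E(p)\rangle .$$
Within the hull, $\mathbf F_A$ is characterized by $\Delta_A\le0$ on $A$. Equality holds on $\operatorname{supp}\mu_A$. For every $p\in Z$ and every vector $z$,
$$\|E(p)-\mathbf F_A\|^2=1-\|\mathbf F_A\|^2+2\Delta_A(p),\qquad \int\|E-z\|^2d\mu_A=1-\|\mathbf F_A\|^2+\|z-\mathbf F_A\|^2 .$$
Hence $\mathbf F_A$ is the center of the smallest ball containing $E(A)$, and $\Delta_A(p)<0$ means that $E(p)$ is strictly inside this ball. We study this exact center. HDFE also normalizes it, which changes nothing below: our negative results hold before normalization, and our positive results use only the direction of $\mathbf F_A$.

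Three consequences of the definitions are used throughout:
$$\operatorname{supp}\mu_A\subset B\subset\{\Delta_A\le0\}\quad\Longrightarrow\quad \mathbf F_B=\mathbf F_A,\tag{1}$$
$$\|\mathbf F_A-\mathbf F_B\|^2=\int\Delta_A\,d\mu_B+\int\Delta_B\,d\mu_A,\tag{2}$$
$$\|\mathbf F_A\|^2-\|\mathbf F_B\|^2=\int\Delta_A\,d\mu_B-\int\Delta_B\,d\mu_A.\tag{3}$$
Since $\Delta_A(p)\le\operatorname{dist}(E(p),E(A))$, equation (2) makes $\mathbf F_A$ continuous in the Hausdorff distance. This is the sample invariance of Yuan et al.

**Definition 1 (Losslessness and Blind Spots).** $E$ is *lossless* on a family of nonempty compact sets if $A\mapsto\mathbf F_A$ is injective on the family. $E$ has a *blind spot* if $\Delta_A(p)<0$ for some finite $A$ and some $p\in Z$.

For a blind spot we may take $A=\operatorname{supp}\mu_A$. The nonempty open set $U=\{\Delta_A<0\}$ is then disjoint from $A$, and (1) gives $\mathbf F_{A\cup B}=\mathbf F_A$ for every compact $B\subset U$.

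Sections 2.1–2.3 treat the three guarantees in turn. The proofs are in the appendix.

### 2.1 Implicit Function Encoding

An implicit function is encoded through its zero set, and every compact set is the zero set of a Lipschitz function. We write $\dim$ for covering dimension.

**Theorem 1 (Dimension Criterion).** *The following are equivalent.*

*(a) $\dim Z\le1$.*

*(b) Some feature map satisfies $\operatorname{argmax}_{p\in Z}\langle\mathbf F_A,E(p)\rangle=A$ for every nonempty compact $A\subset Z$.*

*(c) Some feature map is lossless on the finite subsets of $Z$.*

*If $\dim Z\ge2$, every injective feature map has a blind spot.*

Thus no embedding dimension, frequency distribution or training procedure makes the rule lossless on all point clouds in a square. By continuity, a blind spot survives small perturbations of $A$, such as replacing its points by small circles.

**Idea of necessity.** Without blind spots, every finite set has a random tour along which the squared feature distance to each unvisited point does not increase on average. In dimension two, this gives a planar supermartingale that visits a set of positive area. Appendix B shows that this is impossible.

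**Idea of sufficiency.** We represent $Z$ as an interval that repeatedly splits into two sheets, and use the Green function of a diffusion that jumps between sheets. The difficulty is that features must have unit norm. Appendix C chooses the jump rates so that the normalizing factor is strictly superharmonic.

### 2.2 Explicit Function Encoding

Let $X=[0,1]^m$, $Y=[0,1]$ and $Z=X\times Y$. Fix $c>0$, and let $\mathcal L$ be the set of $c$-Lipschitz functions $X\to Y$. Write $\Gamma_f$ for the graph of $f$ and $\mathbf F_f=\mathbf F_{\Gamma_f}$. A *sample set* is a nonempty finite subset of some $\Gamma_f$ with $f\in\mathcal L$.

**Formulation.** For $m=1$, fix $\alpha>0$ and let $\xi,\xi'$ be independent standard Cauchy variables. In their $L^2$ space, define
$$E(x,y)=e^{i\Phi x}\,e^{i\Psi y},\qquad \Phi=\frac\alpha2(\xi+\xi'),\quad\Psi=\frac{\alpha}{2c}(\xi-\xi').\tag{4}$$
This is the binding used by HDFE, at infinite embedding dimension, with dependent input and output frequencies.

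**Theorem 2 (Sample Sets).** *A feature map that is lossless on sample sets exists if and only if $m=1$.*

*(a) For $m=1$, the map (4) is lossless on sample sets. If $A=\{(x_j,y_j)\}_{j=1}^n$ with $x_1<\dots<x_n$, then*
$$\mathbf F_A\propto\sum_{j=1}^n(\tau_{j-1}+\tau_j)E(x_j,y_j),\qquad \tau_j=\tanh\frac{\alpha(x_{j+1}-x_j)}2\ \ (0<j<n),\quad \tau_0=\tau_n=1 .$$
*For every $x\in X$ and $f\in\mathcal L$,*
$$\operatorname*{argmax}_{y\in Y}\langle\mathbf F_A,E(x,y)\rangle=\{g(x):g\in\mathcal L,\ A\subset\Gamma_g\},\qquad \operatorname*{argmax}_{y\in Y}\langle\mathbf F_f,E(x,y)\rangle=\{f(x)\}.$$

*(b) For $m\ge2$ and any injective feature map, there are two sample sets with the same inputs, different outputs and the same encoding.*

In (a), the decoder of HDFE returns precisely the values that the data leave possible.

**Motivation.** The kernel of (4) is $\exp(-\alpha\max\{|x-x'|,|y-y'|/c\})$. On a $c$-Lipschitz graph it depends only on the inputs, so the weights do not depend on the function. Appendix D gives the proof.

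### 2.3 Properties of the Limit Encoding

Whole graphs are easier to distinguish than sample sets, because a lost point may be inferred from its neighbors. Here the obstruction is smoothness of the features.

**Theorem 3 (Limit Encodings).** *Let $m\ge1$.*

*(a) Some feature map makes $f\mapsto\mathbf F_f$ injective on $\mathcal L$.*

*(b) If $\partial_yE$ exists in norm and is continuous on $X\times Y$, then $f\mapsto\mathbf F_f$ is not injective on $\mathcal L$.*

Part (b) covers all Fourier features with finitely many frequencies. It also covers infinite-dimensional Fourier features with $\mathbb E\Psi^2<\infty$, including the Gaussian ones. So the approximate isometry stated by Yuan et al. cannot be strengthened to any inequality that separates all distinct functions. Appendix E gives the proof.

## 3 Examples and an Application

### 3.1 Standard Kernels

**Gaussian features.** After rescaling, the infinite-dimensional HDFE kernel is $e^{-|p-q|^2/2}$. Let $A$ consist of two points at distance 2. At their midpoint, $\Delta_A=(1+e^{-2})/2-e^{-1/2}<0$.

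**A tripod.** Take the kernel $e^{-d}$ on three segments joined at one point, with $d$ the path metric. Let $A$ contain the point at distance $r$ on each leg. At the junction, $\Delta_A=(1+2e^{-2r})/3-e^{-r}$, which is negative for $0<r<\log2$. Thus the obvious kernel fails even on a tree.

**A sliver.** For small $\eta>0$, every face of the tetrahedron with vertices $(\pm1,0,\eta)$, $(0,\pm1,-\eta)$ contains its circumcenter in its relative interior, as does the tetrahedron itself. A similar copy on a unit sphere is therefore lossless. It has obtuse dihedral angles, so its squared distances are not effective resistances (Fiedler, 2011). Hence the proof of necessity cannot assume that a lossless map comes from a Dirichlet form.

### 3.2 Magnitude Weightings

A metric $d$ is *positive definite* if the matrix $(e^{-d(p,q)})_{p,q\in A}$ is positive definite for every finite $A$. The *weighting* of $A$ is the inverse of this matrix applied to the all-ones vector (Leinster, 2013).

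**Corollary 4 (Positive Weightings).** *A compact metrizable space has a compatible positive definite metric in which every finite subset has a nonnegative weighting if and only if its dimension is at most one. In that case all weightings can be made strictly positive.*

Appendix C.4 gives the proof.

## 4 Related Work

### 4.1 Encoders

**Vector function architectures** (Frady et al., 2021) represent kernel expansions by superposing random Fourier features (Rahimi & Recht, 2007). HDFE binds inputs to outputs and chooses the weights by refinement. That Cauchy frequencies give the Laplace kernel is standard. We combine this with the classical isometry between the planar $\ell^1$ and $\ell^\infty$ norms.

**Support vector data description** (Tax & Duin, 2004) uses the same ball and values its dependence on few samples. Theorem 1 shows that, from dimension two on, no continuous kernel can avoid discarding samples.

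### 4.2 Potential Theory and Dimension

**Magnitude** is expressed through the circumradius of the features by Devriendt (2025). The weights in Theorem 2 are the weightings of subsets of the line, due to Leinster & Willerton (2013) and Willerton (2014). Corollary 4 replaces the known examples by a topological classification.

**Maximum principles** for symmetric kernels were related to equilibrium measures by Ninomiya (1957). Lemma 5 is a geometric form of that relation. Green functions of resistance forms (Kigami, 2001) satisfy stronger principles, and their truncation argument is used in Appendix C.3.

**Branched spaces** like the one in Appendix C come from Pasynkov (1965) and Laakso (2000). Barlow & Evans (2004) construct processes on such spaces. Our addition is the control of the diagonal of the Green function, through a Liouville–Green approximation.

**Planar Brownian motion** has a range of area zero (Lévy, 1940), although a rough drift can make it fill an open set (Antunović et al., 2011). The last step of Lemma 6 extends Lévy's theorem to semimartingales with Lipschitz characteristics. That step may be folklore, and we include a proof.

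## 5 Conclusion

We characterized when smallest-ball encoding can keep all of its input. For point clouds the criterion is topological dimension at most one. For Lipschitz functions of one variable, a change of frequencies makes the HDFE decoder exact.

The results have limits. Our lossless maps are infinite-dimensional, and we do not bound the size of the point cloud that exhibits a blind spot. The encoder in Theorem 3(a) is injective, but is not decoded by a search over $y$. Whether that search can be exact on whole graphs for $m\ge2$ remains open.

## References

- T. Antunović, Y. Peres, B. Vermesi. Brownian motion with variable drift can be space filling. *Proc. AMS*, 2011.
- M. Barlow, S. Evans. Markov processes on vermiculated spaces. In *Random Walks and Geometry*, 2004.
- A. Chakrabarty, G. Samorodnitsky. Asymptotic behaviour of high Gaussian minima. *Stochastic Process. Appl.*, 2018.
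- K. Devriendt. The geometry of magnitude for finite metric spaces. arXiv:2510.14684, 2025.
- R. Engelking. *Dimension Theory*. North-Holland, 1978.
- M. Fiedler. *Matrices and Graphs in Geometry*. Cambridge, 2011.
- E. P. Frady, D. Kleyko, C. Kymn, B. Olshausen, F. Sommer. Computing on functions using randomized vector representations. arXiv:2109.03429, 2021.
- W. Hurewicz. Über Abbildungen von endlichdimensionalen Räumen auf Teilmengen Cartesischer Räume. *Sitzungsber. Preuss. Akad. Wiss.*, 1933.
- I. Karatzas, S. Shreve. *Brownian Motion and Stochastic Calculus*. Springer, 1991.
- J. Kigami. *Analysis on Fractals*. Cambridge, 2001.
- T. Laakso. Ahlfors $Q$-regular spaces with arbitrary $Q>1$ admitting weak Poincaré inequality. *GAFA*, 2000.
- T. Leinster. The magnitude of metric spaces. *Doc. Math.*, 2013.
- T. Leinster, S. Willerton. On the asymptotic magnitude of subsets of Euclidean space. *Geom. Dedicata*, 2013.
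- P. Lévy. Le mouvement brownien plan. *Amer. J. Math.*, 1940.
- M. Meckes. Positive definite metric spaces. *Positivity*, 2013.
- N. Ninomiya. Étude sur la théorie du potentiel pris par rapport au noyau symétrique. *J. Inst. Polytech. Osaka City Univ.*, 1957.
- B. Pasynkov. Partial topological products. *Trans. Moscow Math. Soc.*, 1965.
- A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.
- B. Sriperumbudur, A. Gretton, K. Fukumizu, B. Schölkopf, G. Lanckriet. Hilbert space embeddings and metrics on probability measures. *JMLR*, 2010.
- D. Tax, R. Duin. Support vector data description. *Machine Learning*, 2004.
- S. Willerton. On the magnitude of spheres, surfaces and other homogeneous spaces. *Geom. Dedicata*, 2014.
- D. Yuan, F. Huang, C. Fermüller, Y. Aloimonos. Decodable and sample invariant continuous object encoder. *ICLR*, 2024. arXiv:2311.00187.

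# Appendix

## A Notation Table

| Symbol | Meaning |
|---|---|
| $E$ | continuous feature map with unit norm |
| $\mathbf F_A$, $\mu_A$ | center of the smallest ball containing $E(A)$, and a measure representing it |
| $\Delta_A$ | negative inside that ball, zero on its boundary, positive outside |
| $R(p,q)$ | squared feature distance $\lVert E(p)-E(q)\rVert^2$ |
| $\mathcal L$, $\Gamma_f$ | the $c$-Lipschitz functions, and the graph of $f$ |
| $\mathbf F_f,\mu_f,\Delta_f$ | the objects above for $A=\Gamma_f$ |

## B Proof of Theorem 1: Necessity

Clearly (b) implies (c). Under (c), $E$ is injective and has no blind spot. So it suffices here to prove the last sentence of the theorem.

### B.1 A Random Tour

**Lemma 5.** *Suppose $E$ has no blind spot. For every $p\in Z$ and nonempty finite $B\subset Z$, there is a probability $\nu$ on $B$ with*
$$\sum_{b\in B}\nu(b)R(b,q)\le R(p,q)\qquad\text{for all }q\in B .$$

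*Proof.* Identify points with their features. Let $z=\sum\nu(b)b$ be the point of $\operatorname{conv}B$ nearest to $p$, and let $B'=\operatorname{supp}\nu$. Then $\langle p-z,q-z\rangle\le0$ for $q\in B$, with equality on $B'$.

Let $o$ and $r$ be the center and radius of the smallest ball containing $B'$. Since $o\in\operatorname{conv}B'$, we have $p-z\perp o-z$. As there is no blind spot, $B'$ lies on the boundary of this ball and $\|p-o\|\ge r$. With $v=\sum\nu(b)\|b-z\|^2$, this gives
$$v+\|z-o\|^2=r^2\le\|p-z\|^2+\|z-o\|^2 .$$
Hence, for $q\in B$,
$$\sum\nu(b)\|b-q\|^2=v+\|z-q\|^2\le\|p-z\|^2+\|z-q\|^2\le\|p-q\|^2.\qquad\square$$

Given a finite set and a starting point $p_0$ in it, draw $p_{k+1}$ from the law in Lemma 5, with $p=p_k$ and $B$ the set of unvisited points. This *tour* visits every point once. For each $q$ in the set, $R(p_k,q)$ stopped on reaching $q$ is a supermartingale.

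### B.2 Supermartingales Do Not Fill Area

**Lemma 6.** *Let $P\subset[0,1]^2$ be compact. Suppose that for each finite $P_0\subset P$ there is a process $W_0,\dots,W_n$ in $[0,1]^2$, on a finite filtered probability space, whose coordinates are supermartingales and which visits each point of $P_0$ with probability at least $1/2$. Then $P$ has area zero.*

*Proof.* **Step 1: continuous time.** Take the Doob decomposition $W=W_0+M-D$, where $D$ is predictable with nondecreasing coordinates. For $i=1,2$ we have $\mathbb ED^i_n\le1$. The conditional variance of a step of $W^i$ is at most the conditional mean increment of $(1-W^i)^2$, so $\mathbb E(M_n^i)^2\le1$.

Realize the process in a Brownian filtration $(\mathcal B_t)$, using the $k$-th unit increment to draw step $k$. The martingale $M_t=\mathbb E[M_n\mid\mathcal B_t]$ is continuous and interpolates $M_k$. Interpolate $D$ linearly, which keeps it adapted, and freeze both after time $n$. The clock
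$$C_t=\operatorname{tr}\langle M\rangle_t+D_t^1+D_t^2+t/n$$
is continuous and strictly increasing. Since $\mathbb EC_n\le5$, we have $\mathbb P(C_n>20)\le1/4$.

After changing time by this clock, $\operatorname{tr}\langle M\rangle$ and $D$ are 1-Lipschitz. The range $W[0,20]$ contains each point of $P_0$ with probability at least $1/4$.

**Step 2: a limit.** Let $P_0$ increase to a dense subset of $P$. The Burkholder–Davis–Gundy inequality gives $\mathbb E|M_t-M_s|^4\le C|t-s|^2$ uniformly. So the laws of $(W_0,M,\langle M\rangle,D)$ on $[0,20]$ are tight. Take a subsequential limit. The fourth-moment bound preserves the martingale property of $M$ and of $MM^{\top}-\langle M\rangle$. The limit is therefore a process of the same form, with $\operatorname{tr}\langle M\rangle$ and $D$ still 1-Lipschitz.

The paths through a given point form a closed set. Hence the limit visits each point of the dense subset with probability at least $1/4$. Its range is closed, so the reverse Fatou lemma extends this to every point of $P$. By Fubini's theorem,
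$$\mathbb E\operatorname{area}W[0,20]\ge\tfrac14\operatorname{area}P .$$

**Step 3: the range is null.** A continuous martingale with absolutely continuous bracket is a Brownian integral on an extended space (Karatzas & Shreve, 1991, Theorem 3.4.2). Thus $M=\int\Sigma\,d\beta$, where $\beta$ is planar Brownian motion and $\Sigma$ has Frobenius norm at most 1.

Divide $[0,20]$ into intervals $I=[t_I,t_I+\epsilon]$. Let $\Sigma_I$ be the average of $\Sigma$ over the preceding interval, or zero for the first interval. These adapted step processes converge to $\Sigma$ in $L^2(dt\times\mathbb P)$ as $\epsilon\to0$. Put
$$\rho_I=\sup_{t\in I}\big|W_t-W_{t_I}-\Sigma_I(\beta_t-\beta_{t_I})\big| .$$
Doob's inequality and the Lipschitz bound on $D$ give $\sum_I\mathbb E\rho_I^2\to0$.

Let $N(r)$ be the expected least number of discs of radius $r$ that cover $\beta[0,1]$. By packing, $\pi r^2N(r)/4$ is at most the expected area of the $r/2$-neighborhood of $\beta[0,1]$. That curve has area zero by Lévy's theorem, so dominated convergence gives $r^2N(r)\to0$.

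If $\rho_I\le r\sqrt\epsilon$, a cover of $\beta(I)$ by discs of radius $r\sqrt\epsilon$ yields a cover of $W(I)$ by equally many discs of radius $2r\sqrt\epsilon$. In all cases, $\operatorname{area}W(I)\le\pi\sup_{t\in I}|W_t-W_{t_I}|^2$, and this bound has $L^2$ norm at most $C\epsilon$. Brownian scaling and the Cauchy–Schwarz and Markov inequalities give
$$\begin{aligned}\mathbb E\operatorname{area}W[0,20]&\le80\pi r^2N(r)+C\epsilon\sum_I\mathbb P(\rho_I>r\sqrt\epsilon)^{1/2}\\&\le80\pi r^2N(r)+\frac{C\sqrt{20}}r\Big(\sum_I\mathbb E\rho_I^2\Big)^{1/2}.\end{aligned}$$
Let $\epsilon\to0$ and then $r\to0$. $\square$

### B.3 The Dimension Bound

Suppose that $\dim Z\ge2$ and that $E$ is injective with no blind spot. By the Eilenberg–Otto theorem (Engelking, 1978, §1.7), there are two pairs $(K_i,L_i)$, $i=1,2$, of disjoint nonempty closed sets with the following property: every closed set separating $K_1$ from $L_1$ meets every closed set separating $K_2$ from $L_2$.

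Choose $\eta>0$ with $R\ge2\eta$ on each $K_i\times L_i$. Choose finite $N_i\subset K_i$ so that
$$u_i(p)=\min_{a\in N_i}R(p,a)$$
is at most $\eta$ on $K_i$. For $\eta<s<2\eta$, the level set $\{u_i=s\}$ separates $K_i$ from $L_i$. So the image of $u=(u_1,u_2)$ contains $(\eta,2\eta)^2$.

The set $\{u_1\ge\eta,\ u_2\ge\eta\}$ is a finite union of compact sets within each of which $R\le\eta/2$. For one of them, $Z_0$, the image $u(Z_0)$ has positive area.

Take any nonempty finite $A_0\subset Z_0$. Run the tour of $A_0\cup N_1\cup N_2$ from a point of $A_0$, and stop at the first time $\tau$ that it enters $N_1\cup N_2$. Each $u_i(p_{k\wedge\tau})$ is a minimum of supermartingales, hence a supermartingale, with values in $[0,4]$.

Let $\tau_q$ be the time at which the tour visits $q\in A_0$. Since $R(p_\tau,q)\ge\eta$, optional stopping gives
$$\eta\,\mathbb P(\tau<\tau_q)\le\mathbb ER(p_{\tau\wedge\tau_q},q)\le R(p_0,q)\le\eta/2 .$$
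So $u(p_{k\wedge\tau})/4$ visits each point of $u(A_0)/4$ with probability at least $1/2$. Lemma 6 says that $u(Z_0)$ has area zero, a contradiction. $\square$

## C Proof of Theorem 1: Sufficiency

### C.1 Coordinates

Let $\dim Z\le1$. By a theorem of Hurewicz (1933), there is a continuous $\pi:Z\to[0,1]$ whose fibers are totally disconnected.

Let $p\ne q$ lie in one fiber $\pi^{-1}(t)$. Split the fiber into two disjoint compact parts, one containing $p$ and the other $q$, and enclose them in disjoint open sets. By compactness, these open sets cover $\pi^{-1}(I)$ for a short open interval $I\ni t$. This gives a continuous sign function on $\pi^{-1}(I)$ that separates $p$ from $q$.

The pairs separated by such a function form an open subset of $Z\times Z$. So countably many functions suffice. We obtain intervals $I_j=(a_j,b_j)\subset(-1,2)$ of length at most 1 and continuous $s_j:\pi^{-1}(I_j)\to\{\pm1\}$, for $j\ge1$, that separate all pairs within fibers. Set $s_j=1$ elsewhere.

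Let $\mathbb T=\mathbb R/4\mathbb Z$ and $\Omega=\mathbb T\times\{\pm1\}^{\mathbb N}$, with Lebesgue measure times the fair product measure. We evaluate functions on $\Omega$ at $p\in Z$ through the injection $p\mapsto(\pi(p),(s_j(p))_j)$.

Put $\delta_j=10^{-3}4^{-j}$ and
$$\lambda_j(t)=\delta_j^{-6}\big[(t-a_j)^{-6}+(b_j-t)^{-6}\big]\ \text{ on }I_j,\qquad\lambda_j=\infty\ \text{ elsewhere}.$$
Let $D_jw(t,\sigma)=\frac12[w(t,\sigma)-w(t,\sigma^j)]$, where $\sigma^j$ flips the $j$-th sign. Let $\mathcal H$ consist of the continuous $w$ on $\Omega$ that are absolutely continuous in $t$ for almost every $\sigma$ and satisfy
$$\|w\|^2=\int_\Omega\Big[(\partial_tw)^2+w^2+\sum_j\lambda_j(D_jw)^2\Big]<\infty,$$
with $\infty\cdot0=0$. If $w\in\mathcal H$, then $w_\pm\in\mathcal H$, and $\langle w_+,w_-\rangle\le0$ term by term. Hence
$$\langle w,w_+\rangle\ge\|w_+\|^2,\qquad\big\||w|\big\|\le\|w\|.\tag{5}$$

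Expand $w=\sum_Sw_S(t)\sigma_S$ over finite $S\subset\mathbb N$, where $\sigma_S=\prod_{j\in S}\sigma_j$. Parseval's identity gives
$$\|w\|^2=\sum_S\int_{\mathbb T}\big(w_S'^2+V_Sw_S^2\big),\qquad V_S=1+\sum_{j\in S}\lambda_j .$$
Let $\mathcal H_S\subset H^1(\mathbb T)$ be the Hilbert space defined by the $S$-th term. Let $G_S(t)\in\mathcal H_S$ represent evaluation at $t$, and put $g_S(t)=\|G_S(t)\|^2$. The map $G_S$ is $\frac12$-Hölder. For $S\neq\emptyset$, it vanishes outside $I_S=\bigcap_{j\in S}I_j$. The function $g_\emptyset$ is constant, and testing with the function 1 gives $g_\emptyset\ge1/4$.

### C.2 The Diagonal

**Lemma 7.** *Let $S\ne\emptyset$ and $\delta=\delta_{\max S}$. Then $g_S$ has a Lipschitz derivative on $\mathbb T$, with $g_S\le\delta$ and $|g_S''|\le70\delta$ almost everywhere.*

*Proof.* We may assume that $I_S=(a,b)$ is nonempty. On it, write $V=V_S$ and $\ell=V^{-1/2}$, and let $d$ be the distance to $\{a,b\}$. The definition of $\lambda_j$ gives
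$$V\ge\max(d^{-6},\delta^{-6}),\qquad|V'|\le6V/d,\qquad0\le V''\le42V/d^2 .$$
Consequently
$$\ell\le\delta d^2,\qquad|\ell'|\le3\delta d,\qquad\ell'^2\le9\delta\ell,\qquad|\ell''|\le27\delta .$$

The function $m_0=(1+\ell'/2)/\ell$ satisfies $m_0\ge0.99/\ell$ and
$$|m_0'+m_0^2-V|=\Big|\frac{\ell''}{2\ell}-\frac{\ell'^2}{4\ell^2}\Big|\le\frac{16\delta}\ell .$$
Thus $m_0+16\delta$ is a strict supersolution of $m'+m^2=V$, and $m_0-16\delta$ is a strict subsolution. A solution that starts between them stays between them as $t$ increases. Letting the starting time tend to $a$ and taking a subsequential limit gives a solution $m_-$ on $(a,b)$. Reflection gives a solution $m_+$ of $-m'+m^2=V$. They satisfy
$$\big|m_\mp-(1\pm\ell'/2)/\ell\big|\le16\delta.\tag{6}$$

For $w\in\mathcal H_S$ we have the identity
$$w'^2+Vw^2=(w'-m_-w)^2+(m_-w^2)' .$$
The function $m_-^2w^2$ is integrable, while $m_-$ is not integrable near $a$. So $\liminf_{s\to a}m_-(s)w(s)^2=0$, and
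$$\int_a^t(w'^2+Vw^2)\ge m_-(t)w(t)^2 .$$
Equality holds for $w(s)=\exp(-\int_s^tm_-)$, which vanishes at $a$. The same argument on $(t,b)$ shows that $g_S=1/(m_-+m_+)$. By (6), $g_S\le\ell\le\delta$.

Differentiating gives
$$g_S'=(m_--m_+)g_S,\qquad g_S''=2(V-m_-m_+)g_S .$$
By (6),
$$|V-m_-m_+|\le\frac{\ell'^2}{4\ell^2}+\frac{32\delta}\ell+256\delta^2\le\frac{35\delta}\ell,$$
so $|g_S''|\le70\delta$. Finally, $|g_S'|\le|\ell'|+32\delta\ell$. Hence $g_S$ and $g_S'$ tend to zero at $a$ and $b$, and the extension by zero has a Lipschitz derivative. $\square$

We have $\sum_{S\ne\emptyset}\delta_{\max S}=\sum_n2^{n-1}\delta_n=1/2000$. By Cauchy–Schwarz, every element of $\bigoplus_S\mathcal H_S$ therefore defines a uniformly convergent series on $\Omega$. So $\mathcal H=\bigoplus_S\mathcal H_S$ is a Hilbert space. Evaluation at $(t,\sigma)$ is represented by $G_{(t,\sigma)}=(\sigma_SG_S(t))_S$, whose norm is
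$$h(t)=\Big(\sum_Sg_S(t)\Big)^{1/2}.$$

By Lemma 7, $h$ has a Lipschitz derivative, and almost everywhere
$$hh''\le\tfrac12(h^2)''\le0.0175<\tfrac14\le h^2 .$$
Regarding $h$ as an element of $\mathcal H$ and integrating by parts, we obtain
$$\langle h,v\rangle=\int_\Omega(h-h'')v>0\qquad\text{for all }v\in\mathcal H\text{ with }v\ge0,\ v\ne0.\tag{7}$$

### C.3 Exact Decoding

Define $E(p)=G_p/h(p)$ for $p\in Z$. Each component of $G_p$ is continuous in $p$, because its sign is locally constant over $I_S$ and $G_S$ vanishes outside $I_S$. The tails are uniformly small, so $E$ is a feature map. In particular, all elements of $\mathcal H$ are continuous on $Z$.

Fix a nonempty compact $A$. Since $\langle h,\mathbf F_A\rangle=1$, we may put $w=\mathbf F_A/\|\mathbf F_A\|^2$. Then $\langle w,E(p)\rangle=w(p)/h(p)$. We must show that $w=h$ on $A$ and $w<h$ on $Z\setminus A$.

We know that $w\ge h$ on $A$. Any $\tilde w\in\mathcal H$ with this property has $\langle\tilde w,\mathbf F_A\rangle\ge1$, and hence $\|\tilde w\|\ge\|w\|$. Apply this to $\tilde w=w-v$ with $v=(w-h)_+$. By (5) and (7),
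$$\langle w,v\rangle=\langle w-h,v\rangle+\langle h,v\rangle\ge\|v\|^2 .$$
So $\|\tilde w\|^2\le\|w\|^2-\|v\|^2$, which forces $v=0$. Thus $w=h$ on $A$.

Now let $p\notin A$. Let $\mathcal H^A$ be the closed subspace of functions that vanish on $A$, and let $e\in\mathcal H^A$ represent evaluation at $p$ on this subspace. It is the unique minimizer of $\|v\|^2-2v(p)$ there, so (5) gives $e=|e|\ge0$.

To see that $e\ne0$, note that $\mathcal H$ contains the smooth functions of $t$ and the functions $\psi(t)\sigma_j$ with $\psi\in C_c^\infty(I_j)$. So it contains the constants and separates the points of $Z$. For each $q\in A$, choose $v_q\in\mathcal H$ with $v_q(p)=1$ and $v_q(q)=-1$. By compactness, the minimum of finitely many of these is negative on $A$. Its positive part lies in $\mathcal H^A$ and equals 1 at $p$.

Since $h-w\in\mathcal H^A$ and $w\perp\mathcal H^A$, inequality (7) gives
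$$h(p)-w(p)=\langle h-w,e\rangle=\langle h,e\rangle>0 .$$
This proves that (a) implies (b), and completes Theorem 1. $\square$

### C.4 Proof of Corollary 4

A positive definite metric has an injective feature map with kernel $e^{-d}$. A nonnegative weighting of $A$, once normalized, represents $\mathbf F_A$ and gives $\Delta_A=0$ on $A$. If $\Delta_A(p)<0$, then (1) would give $\Delta_{A\cup\{p\}}(p)<0$. So nonnegative weightings exclude blind spots, and the dimension is at most one.

Conversely, take the features above and put $k(p,q)=\langle G_p,G_q\rangle/(h(p)h(q))$ for $p,q\in\Omega$. The argument that gave $e\ge0$ applies with $A=\emptyset$ and with $A=\{q\}$. It yields
$$G_p\ge0,\qquad G_p-\frac{G_p(q)}{G_q(q)}\,G_q\ge0 .$$
Thus $k\ge0$ and $k(p,r)\ge k(p,q)k(q,r)$.

It follows that $k>0$ is an equivalence relation on $\Omega$ with open classes. Each circle $\mathbb T\times\{\sigma\}$ lies in one class, and all points $(5/2,\sigma)$ have the same feature. So $k>0$ everywhere. Since $E$ is continuous and injective on the compact space $Z$, the function $d=-\log k$ is a compatible metric on $Z$.

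The fact that $e\ne0$ shows that features of distinct points of $Z$ are linearly independent, so $d$ is positive definite. For finite $A$ we have $\Delta_A=0$ on $A$, so the weighting is $\mu_A/\|\mathbf F_A\|^2$. By (1) and losslessness, it charges every point of $A$. $\square$

## D Proof of Theorem 2

**(a)** Since $\mathbb Ee^{it\xi}=e^{-|t|}$ and $|a+b|+|a-b|=2\max(|a|,|b|)$, the map (4) has the kernel stated in Section 2.2. On a $c$-Lipschitz graph this kernel equals $e^{-\alpha|x-x'|}$.

Fix an index $l$ and put $k_j=e^{-\alpha|x_j-x_l|}$. For $0<j<n$ we have $\tau_j(k_j+k_{j+1})=|k_{j+1}-k_j|$. The sequence $k_j$ rises to 1 and then falls, so
$$\sum_{j=1}^n(\tau_{j-1}+\tau_j)k_j=k_1+k_n+\sum_{j=1}^{n-1}|k_{j+1}-k_j|=2 .$$
The proposed convex combination thus has the same similarity with every sample, and so equals $\mathbf F_A$.

The pair $(\Phi,\Psi)$ has a positive density, so features of distinct points are linearly independent. All weights are positive, so the direction of $\mathbf F_A$ determines $A$.

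As a function of $y$, the $j$-th term of $\langle\mathbf F_A,E(x,y)\rangle$ is maximal exactly when $|y-y_j|\le c|x-x_j|$. These conditions can hold together, since $A$ lies on a graph from $\mathcal L$. So they describe the maximizers of the sum. By piecewise linear interpolation, they hold exactly when some $g\in\mathcal L$ passes through $A$ and $(x,y)$.

For the whole graph, let $\nu$ be $\alpha\,dx$ plus unit masses at 0 and 1. Then $\int e^{-\alpha|x-x'|}d\nu(x')=2$ on $[0,1]$, so $\mathbf F_f\propto\int E(x',f(x'))\,d\nu(x')$. By continuity, $y$ is a maximizer exactly when $|y-f(x')|\le c|x-x'|$ for all $x'$. This means $y=f(x)$.

**(b) and necessity.** For $m\ge2$, the slice $X\times\{1/2\}$ has dimension $m$, and its finite subsets are sample sets. By Theorem 1, no feature map is lossless on them.

If $E$ is injective, the slice contains a finite set $A$ and a point $(x,1/2)\notin A$ with $\Delta_A(x,1/2)<0$. For all $y$ near $1/2$, the set $A\cup\{(x,y)\}$ is a sample set. By (1), its encoding is $\mathbf F_A$. $\square$

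## E Proof of Theorem 3

### E.1 An Injective Limit Encoding

Let $\theta$ be the Cantor function, extended by zero to negative arguments. A *spike* is a function on $Z$ of the form
$$\varphi(x,y)=\theta\big(1-|x-x_0|/r-|y-y_0|/s\big),\qquad s>cr>0,\quad x_0\in X.$$
On the graph of $f\in\mathcal L$, the argument of $\theta$ is strictly decreasing along each ray from $x_0$. So the set of $x$ for which $\varphi$ is constant near $(x,f(x))$ is open and dense in $X$.

List all pairs $(Q,\epsilon)$, where $Q\subset X$ is a rational open cube and $\epsilon>0$ is rational. For each pair in turn, we add finitely many spikes as follows.

By the density just noted, each $f\in\mathcal L$ has an open ball $U\subset Q$ and an open interval $J$ such that:

- $f(\overline U)\subset J$;
- $U\times J$ has diameter less than $\epsilon$;
- all earlier spikes are constant on $(U\times J)\cap Z$.

The first condition is open in $f$, and $\mathcal L$ is compact. So finitely many boxes $U_i\times J_i$ serve all $f$. Choose distinct $x_i\in U_i$ and write $J_i=(y_i-s_i,y_i+s_i)$. Add the spikes with parameters $x_i,y_i,r_i,s_i$, taking $r_i<s_i/c$ so small that the closed balls $B(x_i,r_i)\subset U_i$ are disjoint. Every graph now has a point over $Q$ at which one of these spikes is positive.

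In the resulting sequence, $\varphi_1,\dots,\varphi_{k-1}$ are constant on $\{\varphi_k>0\}$. Let $\Pi=(\varphi_k)_k$ and $T=\Pi(Z)\subset[0,1]^{\mathbb N}$. By induction, the projection of $T$ to the first $k$ coordinates lies in a finite union of segments. An inverse limit of a sequence of compact metric spaces of dimension at most one has dimension at most one (Engelking, 1978, §1.13). So $\dim T\le1$.

If $f\ne g$, choose $(Q,\epsilon)$ so that the part of $\Gamma_f$ over $Q$ is farther than $\epsilon$ from $\Gamma_g$. Then some spike is positive somewhere on $\Gamma_f$ and vanishes on $\Gamma_g$. Hence $\Pi(\Gamma_f)\ne\Pi(\Gamma_g)$. Compose $\Pi$ with the feature map that Theorem 1(b) provides on $T$. The direction of $\mathbf F_f$ then determines $\Pi(\Gamma_f)$, and so determines $f$. $\square$

### E.2 Differentiable Features Lose Functions

Suppose that $E'=\partial_yE$ is continuous with $\|E'\|\le L$, and that $f\mapsto\mathbf F_f$ is injective. Let $\mathcal U$ be the convex set of functions with Lipschitz constant less than $c$ and values in $(0,1)$. We regard $\mu_f$ as a measure on $X$ when convenient.

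For $f\in\mathcal U$ we have $\Delta_f=0$ on $\Gamma_f$. Otherwise a small bump inside the open set $\{\Delta_f<0\}$ would change $f$ and, by (1), leave $\mathbf F_f$ unchanged.

**Step 1: the vertical derivative vanishes.** We claim that
$$\langle\mathbf F_f,E'(x,f(x))\rangle=0\qquad(f\in\mathcal U,\ x\in X).\tag{8}$$
Fix $f$ and a closed ball of radius $r$ in $X$. Place $n$ disjoint open balls $Q_j$ of radius $r/n$ along a diameter, with centers $x_j$. For $J\subset\{1,\dots,n\}$, put
$$f_J(x)=f(x)+\kappa\sum_{j\in J}\big(r/n-|x-x_j|\big)_+ .$$
For a small $\kappa>0$ independent of $n$, all these functions lie in $\mathcal U$.

For independent uniform $J$ and $j$, the mean of $\mu_{f_J}(Q_j)$ is at most $1/n$. The same holds with $J\triangle\{j\}$ in place of $J$. So some pair $g=f_J$, $\tilde g=f_{J\triangle\{j\}}$ satisfies
$$\mu_g(Q_j)+\mu_{\tilde g}(Q_j)\le2/n .$$

Put $v=\mathbf F_g-\mathbf F_{\tilde g}$. The function $\Delta_g-\Delta_{\tilde g}$ equals a constant minus $\langle v,E\rangle$. It vanishes where the two graphs coincide, in particular over $\partial Q_j$. On both graphs over $Q_j$, its absolute value is therefore at most $\omega_n\|v\|$, where $\omega_n\to0$ by uniform continuity of $E$.

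Equation (2) now gives $\|v\|\le2\omega_n/n$. Hence
$$|\Delta_g(x_j,\tilde g(x_j))|\le2\omega_n^2/n,\qquad\Delta_g(x_j,g(x_j))=0,\qquad|g(x_j)-\tilde g(x_j)|=\kappa r/n .$$
By the mean value theorem, $|\langle\mathbf F_g,E'(x_j,y)\rangle|\le2\omega_n^2/(\kappa r)$ for some $y$ between $g(x_j)$ and $\tilde g(x_j)$. As $n\to\infty$, we have $g\to f$ uniformly and $\mathbf F_g\to\mathbf F_f$. So (8) holds at some point of the chosen ball. The ball was arbitrary, and continuity gives (8) everywhere.

**Step 2: the norm is constant.** For $f,g\in\mathcal U$, put $f_\lambda=f+\lambda(g-f)$. By (8),
$$\Delta_f(x,g(x))=(g(x)-f(x))\int_0^1\big\langle\mathbf F_{f_\lambda}-\mathbf F_f,\,E'(x,f_\lambda(x))\big\rangle\,d\lambda .$$
Let $\gamma(s)$ be the supremum of $\|\mathbf F_f-\mathbf F_g\|$ over $f,g\in\mathcal U$ with $\|f-g\|_\infty\le s$. The last display and (2) give $\gamma(s)^2\le2Ls\,\gamma(s)$. Thus
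$$\|\mathbf F_f-\mathbf F_g\|\le2L\|f-g\|_\infty,\qquad|\Delta_f|\le2L^2\|f-g\|_\infty^2\ \text{ on }\Gamma_g.\tag{9}$$
By (3), increments of $\|\mathbf F_f\|^2$ are $O(\|f-g\|_\infty^2)$, so this norm is constant on $\mathcal U$. The two integrals in (2) are therefore equal, and
$$\|\mathbf F_f-\mathbf F_g\|^2=2\int\Delta_f\,d\mu_g=2\int\Delta_g\,d\mu_f\le4L^2\|f-g\|_\infty^2\,\mu_f(\{f\ne g\}).\tag{10}$$

**Step 3: constant functions collide.** Use the subscript $t$ for the constant function with value $t\in(0,1)$. For small $s\ne0$, equation (8) lets us write
$$a_s(x):=s^{-1}\partial_y\Delta_t(x,t+s)=s^{-1}\big\langle\mathbf F_g-\mathbf F_t,\,E'(x,t+s)\big\rangle$$
for any $g\in\mathcal U$ with $g(x)=t+s$.

Taking $g$ constant and using (9) shows that the functions $a_s$ are equicontinuous. Taking for $g$ the tent of slope $c/2$ over the constant $t$, with apex $(x,t+s)$, and using (10) gives
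$$|a_s(x)|\le2L^2\,\mu_t\big(B(x,2|s|/c)\big)^{1/2}.$$
So $a_s(x)\to0$ as $s\to0$ whenever $x$ is not an atom of $\mu_t$. Such points are dense, and equicontinuity makes the convergence uniform.

Integrating in $s$ gives $\Delta_t(x,t+s)=o(s^2)$ uniformly in $x$. The first equality in (10) then gives $\|\mathbf F_{t+s}-\mathbf F_t\|=o(|s|)$. Thus $t\mapsto\mathbf F_t$ has derivative zero on $(0,1)$ and is constant. This contradicts injectivity. $\square$
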